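# Correcting Confounding with Few Random Background Variables: Noise Sensitivity Is the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A treatment $X$ and a target $Y$ are confounded by $q$ background variables, of which only $k$ randomly selected ones are recorded. We assume that the background acts on $Y$ through a possibly nonlinear mechanism drawn from a symmetric law. The joint distribution of treatment and background is arbitrary, apart from overlap $\eta$. For binary variables and $\ell$ samples, we prove that the minimax squared error for the causal effect has order
$$\mathcal N\!\left(\frac{\log(2/\eta)}{k}\right)+\frac1{\eta\ell},$$
where $\mathcal N$ is the noise sensitivity of the mechanism. The rate does not depend on $q$ and requires no latent factor model. We also determine when mere exchangeability of the mechanism suffices, and we give a test that is valid in finite samples. Finally, in the linear scenario of Chen, Minorics and Janzing, we show that $m$ datasets with different selections are worth only a polylogarithmic factor in $m$ more than one.

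## 1 Introduction

An association between $X$ and $Y$ can be read causally once all common causes have been adjusted for. In many applications the possible common causes are so numerous that any study records a negligible fraction of them. Whether such a study says anything about causation depends on further assumptions.

Chen, Minorics and Janzing (2022), henceforth CMJ, proposed to combine two ideas. The influence of the background on $Y$ is *generic*, which they model by a spherically symmetric coefficient vector. The analyst adjusts for *random selections* of background variables. CMJ then average the resulting regression coefficients and treat their stability as evidence of causation. Their theorem concerns a linear model, and it assumes a trace condition under which the individual regressions are already consistent on average. This leaves the underlying question open:

> How much confounding can $k$ random background variables remove, if nothing is known about how the background is related to the treatment?

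Symmetry alone does not remove the bias, because a factor shared by many background variables affects both $X$ and $Y$. Random selection alone does not either, because one unrecorded variable may carry all the confounding. We show that the two together suffice, even when $k/q$ is arbitrarily small. Our contributions are the following.

1. We determine the minimax risk for nonlinear symmetric mechanisms, up to absolute constants in all parameters (Theorem 4.1). For Lipschitz mechanisms and fixed overlap, a large observational study with $k$ random background variables has the error rate of a randomized experiment with $k$ subjects.
2. We drop sign symmetry. On finite alphabets, a family of exchangeable mechanisms admits correction if and only if it is equicontinuous in mean square (Theorem 4.2).
3. In the linear scenario with $m$ datasets, we show that the minimax risk lies between $c/(k\mu^3)$ and $C/(k\mu)$, where $\mu=\min\{k,1+\log m\}$ (Theorem 4.3).
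4. We construct a test for causal influence whose level holds in finite samples under hidden confounding (Theorem 5.1).

## 2 Related work

**Stability and random selection:** Altonji et al. (2005) and Oster (2019) use observed controls as a guide to omitted ones. Diegert et al. (2025) sample covariates at random in order to compare sensitivity parameters, and do not derive identification results there. Loh and Vansteelandt (2021) extrapolate heuristically along nested adjustment sets.

**Correcting hidden confounding:** Janzing and Schölkopf (2018) use rotational symmetry to detect confounding in linear models. Besserve et al. (2018) express genericity through group invariance. Other methods use many measurements of a low-dimensional confounder (Kallus et al., 2018; Wang and Blei, 2019; Guo et al., 2022). The closest nonlinear result known to us is that of Feng (2026), which assumes a fixed number of latent confounders and proxies that are informative about all of them. We need neither condition. We restrict the outcome mechanism instead, so the two models are not nested.

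**Techniques:** Our upper bound uses an entropy argument of the kind behind the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012). The weights are a sequential form of entropy balancing (Hainmueller, 2012). Measuring imbalance through a kernel for the outcome function is standard (Kallus, 2020). Noise sensitivity is due to Benjamini et al. (1999). The logarithmic gain in Theorem 4.3 uses Chebyshev extrapolation, as in support size estimation (Wu and Yang, 2019). Our test is related to calibration by negative controls (Schuemie et al., 2014).

## 3 Notions and Problem Setup

**Notations.** Write $[q]=\{1,\dots,q\}$, $w_S=(w_j)_{j\in S}$ and $\chi_T(w)=\prod_{j\in T}w_j$. The symbol $\mathbb E_{|T|=t}$ denotes the average over subsets of $[q]$ of size $t$. The letters $c,C$ are positive absolute constants, and $\asymp$ means equality up to such constants.

**Problem Setup.** Let $\Omega\subset[-1,1]$ be compact and let $P$ be an unknown distribution on $\{0,1\}\times\Omega^q$. The model is
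$$(X,W)\sim P,\qquad Y\leftarrow F_X(W)+N_y. \tag{1}$$
The *mechanisms* $F_0,F_1:\Omega^q\to\mathbb R$ are measurable random functions that are drawn once. They may depend on each other. Given the mechanisms, we draw $\ell$ i.i.d. samples $(y_i,x_i,w_i)$. We observe $y_i$, $x_i$ and the coordinates $j_1,\dots,j_k$ of $w_i$.

**Assumption 3.1.**

- (i) $W$ is a valid adjustment set. Given $(X,W,F_0,F_1)$, the noise has mean zero and variance at most one.
- (ii) $\eta\le P(X=1\mid W)\le1-\eta$ for a known $\eta\in(0,1/4]$.
- (iii) The mechanisms are independent of the samples $(x_i,w_i)$.
- (iv) The indices $j_1,j_2,\dots$ are i.i.d. uniform on $[q]$ and independent of everything else.

Draws as in (iv) can be simulated from a uniformly random subset of size $k$ when $q$ is known. The target is the average causal effect
$$\tau=\int(F_1-F_0)\,dP_W .$$
The *risk* $\mathbb E(\hat\tau-\tau)^2$ averages over mechanisms, indices and samples. Throughout, $n=\eta\ell\ge1$ and $L=\log(2/\eta)$.

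**Definition 3.2.** A mechanism is *exchangeable* if its law is invariant under permutations of the coordinates. For $\Omega=\{\pm1\}$, it is *symmetric* if its law is also invariant under sign changes of coordinates.

A rotation invariant random function is symmetric when restricted to the cube. So is any fixed function whose inputs are randomly permuted and signed.

Expand a symmetric mechanism as $F=\sum_T\hat F(T)\chi_T$, and define its *spectrum* by $a_t(F)=\sum_{|T|=t}\mathbb E\hat F(T)^2$. Sign invariance gives $\mathbb E\hat F(T)\hat F(T')=0$ for $T\ne T'$. Together with exchangeability, this yields
$$\mathbb E\Big(\int F\,d\nu\Big)^2=\sum_{t\ge1}a_t(F)\,\mathbb E_{|T|=t}\Big(\int\chi_T\,d\nu\Big)^2 \tag{2}$$
for every fixed signed measure $\nu$ of total mass zero.

**Definition 3.3 (Noise sensitivity).** For nonnegative $a=(a_1,\dots,a_q)$ with $\sum_ta_t\le1$, let
$$\mathcal N(\varepsilon)=\sum_{t\ge1}a_t\min\{1,t\varepsilon\}.$$
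The class $\mathcal M(a)$ consists of all models (1) with $\Omega=\{\pm1\}$ that satisfy Assumption 3.1 and have symmetric mechanisms with $a_0(F_x)\le1$ and $a_t(F_x)\le a_t$ for $t\ge1$.

To see the reason for the name, let $w'$ arise from $w$ by resampling each coordinate uniformly with probability $\varepsilon\le1$. If $F$ has spectrum $a$, then
$$\tfrac12\mathbb E(F(w)-F(w'))^2=\sum_ta_t\big(1-(1-\varepsilon)^t\big)\asymp\mathcal N(\varepsilon).$$

## 4 Estimating causal effects in the presence of unobserved confounders

We first explain why stability is not the right criterion. We then introduce the estimator and state the main result, Theorem 4.1. The proofs are in the appendices.

**The problem of stable but biased coefficients:** Let $W_j=Z+N_j$, $X=Z+N_x$ and $Y=\gamma^\top W+N_y$, with independent standard normal sources and $\gamma\sim N(0,I_q/q)$. This is an instance of the CMJ model with no causal effect. Adjusting for any set $S$ of size $k$ gives the coefficient
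$$\hat\beta(S)=\frac1{k+2}\sum_{j\notin S}\gamma_j .$$
For fixed $k$ and $q\to\infty$, any $m$ such coefficients agree asymptotically and are nonzero. The stability statistic of CMJ therefore tends to zero. Their trace condition excludes this example. The bias is nevertheless small when $k$ is large, and this is the phenomenon that generalizes.

**Sequential balancing:** A *dictionary* is a countable family of features $\phi_u(w;i_1,\dots,i_{t_u})$, with lengths $t_u\ge1$ and weights $\pi_u\ge0$ satisfying $\sum_u\pi_u\le1$. Each feature takes values in a Euclidean unit ball and depends on $w$ only through $w_{i_1},\dots,w_{i_{t_u}}$.

The *product dictionary* has one feature $\phi_t$ of length $2t$ for each $t\ge1$. It equals $\chi_T(w)$, where $T$ consists of the first $t$ distinct indices in the list. It equals zero if the list has fewer than $t$ distinct indices.

> **Algorithm 1 (Sequential balancing).** For each $x\in\{0,1\}$:
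>
> 1. Let $\mathcal P$ be the set of probability vectors $p\in\mathbb R^\ell$ with $p_i\le\frac2n\mathbf 1\{x_i=x\}$. If $\mathcal P$ is empty, set $\bar p^x=0$ and skip steps 2–4.
> 2. For $s\ge0$, define the imbalance
> $$\delta_{s,u}(p)=\Big\|\sum_i(p_i-\ell^{-1})\,\phi_u(w_i;j_{s+1},\dots,j_{s+t_u})\Big\|.$$
> 3. For $v=1,\dots,k$, let $p^{(v)}$ be the minimizer over $\mathcal P$ of
> $$\Psi_v(p)=\sum_ip_i\log(\ell p_i)+\frac{Ln^2}{k}\sum_{(s,u):\,s+t_u\le v}\pi_u\,\delta_{s,u}(p)^4 .$$
> 4. Set $\bar p^x=k^{-1}\sum_{v=1}^kp^{(v)}$.
>
> **Output:** $\hat\tau=\sum_i(\bar p_i^1-\bar p_i^0)\,y_i$.

With the product dictionary, each step is a convex program in $\ell$ variables with $O(k^2)$ penalty terms. The algorithm uses neither $q$ nor a model for the propensity score.

**The equivalence between correctable confounding and noise stability:**

**Theorem 4.1.** *Let $k\le q/2$ and put $R=\mathcal N(L/k)+1/n$.*

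*(a) Algorithm 1 with the product dictionary and $\pi_t=a_t$ has risk at most $CR$ on $\mathcal M(a)$. If $k\le nL$ or $\sum_tta_t\le1$, the same holds for $\pi_t=1/(2t^2)$, which requires no knowledge of $a$.*

*(b) Every estimator has worst-case risk at least $cR$ on $\mathcal M(a)$.*

*(c) Let $F_0=0$, and let $F_1$ have any prescribed symmetric law with spectrum $a$. The worst-case risk over $P$ is at least $c\,\mathcal N(L/k)$. This holds even if $\ell=\infty$, $F_1$ is revealed, and the $k$ variables are chosen in advance by any rule.*

The idea behind (a) is that the weights have a total relative entropy budget of order $L$. On average, balancing $t$ more variables therefore moves them by only $tL/k$ in squared $\ell_1$ distance. Hence a random product of $t$ unseen variables is already nearly balanced. By (2), these products are all that matters for a symmetric mechanism. Part (c) shows that noise sensitivity is the obstruction for each individual law of the mechanism.

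**The problem of asymmetric influence:** CMJ point out that symmetry fails when many background variables push the target in the same direction. Exchangeability allows this.

Let $\mathfrak F$ be a family of laws of exchangeable mechanisms on $\Omega^q$, where $q$ may vary. Assume that $\mathbb EF(w)^2\le1$ throughout, and that $\mathfrak F$ contains the zero mechanism for each $q$. Define
$$\omega(\varepsilon)=\sup\Big\{\big[\mathbb E(F(w)-F(w'))^2\big]^{1/2}:\ \mathrm{law}(F)\in\mathfrak F,\ \|w-w'\|_1\le\varepsilon q\Big\}.$$
For fixed $\eta$, call $\mathfrak F$ *correctable* if some estimator has risk tending to zero as $k,\ell\to\infty$, uniformly over all models that satisfy Assumption 3.1 and have mechanism laws in $\mathfrak F$.

**Theorem 4.2.** *If $\omega(\varepsilon)\to0$ as $\varepsilon\to0$, then $\mathfrak F$ is correctable by Algorithm 1, with a dictionary that depends only on $\Omega$. If $\Omega$ is finite, this condition is also necessary for correctability.*

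**The problem of fragmented datasets:** We now turn to the scenario of CMJ. Let $X\in\mathbb R^d$ and $W\in\mathbb R^q$ have any square integrable joint law with $\operatorname{Var}W_j\le1$, and let
$$Y\leftarrow\beta^\top X+\gamma^\top W+N_y. \tag{3}$$
The vector $\gamma$ is drawn once, independently of $(X,W)$, and satisfies $\mathbb E\gamma\gamma^\top\preceq I_q/q$. Given $\gamma$, the noise is square integrable and uncorrelated with $(X,W)$. Let $V\succ0$ be the covariance of the residual of $X$ after linear projection on all of $W$. Let $\hat\beta(S)$ be the population coefficient of $X$ in the regression of $Y$ on $(X,W_S)$.

Suppose that $S_1,\dots,S_m$ each consist of $k$ uniform draws, all independent, and that we know the exact laws of $(Y,X,W_{S_i})$. Let $\mathcal R(m,k)$ be the supremum over $q$ of the minimax risk for $\beta$, among models with $d=1$, $\operatorname{Var}X\le2$ and $V\ge1$.

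**Theorem 4.3.** *(a) In every model (3),*
$$\sum_{s=0}^\infty\mathbb E\big\|\hat\beta(\{j_1,\dots,j_s\})-\beta\big\|^2\le\operatorname{tr}V^{-1}.$$
*In particular, the average of the first $k$ of these coefficients has risk at most $\operatorname{tr}V^{-1}/k$.*

*(b) With $\mu=\min\{k,1+\log m\}$,*
$$\frac{c}{k\mu^3}\le\mathcal R(m,k)\le\frac{C}{k\mu}.$$
*The lower bound holds already for Gaussian factor models with $\gamma\sim N(0,I_q/q)$.*

Part (a) shows that the smallness of confounding assumed by CMJ follows from random selection itself, on average over the size of the selection. By (a), one dataset with $mk$ variables gives risk at most $1/(mk)$. By (b), spreading those variables over $m$ datasets loses almost the whole factor $m$, however the datasets are combined.

## 5 Statistical testing for causal influence

We return to $\mathcal M(a)$ and test $H_0:F_0=F_1$. Background variables that were not used for balancing reveal how much imbalance remains among the hidden ones.

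> **Algorithm 2 (Held-out background test).**
>
> 1. Run Algorithm 1 and put $\nu=\bar p^1-\bar p^0$. If either feasible set is empty, return the p-value $1$.
> 2. Record $k$ further random variables. For each $t$, cut their indices into $\lfloor k/2t\rfloor$ disjoint blocks of length $2t$. Keep the $m_t$ blocks that contain at least $t$ distinct indices.
> 3. For each kept block $J$, compute $D_J=\big(\sum_i\nu_i\phi_t(w_i;J)\big)^2$. Set
> $$\hat b_t=\frac{4+\sum_JD_J}{m_t+1},\qquad \hat v=\sum_ta_t\hat b_t+\|\nu\|^2 .$$
>
> **Output:** the p-value $\hat p=\min\{1,\hat v/\hat\tau^2\}$.

**Theorem 5.1.** *Under $H_0$, we have $\mathbb P(\hat p\le\alpha)\le\alpha$ for all $\alpha\in(0,1)$ and all $k,\ell,q$, even if overlap fails. Under the conditions of Theorem 4.1(a), for every $\Delta>0$,*
$$\mathbb P(\hat p>\alpha,\ |\tau|\ge\Delta)\le\frac{CR}{\alpha\Delta^2}.$$

The level bound of CMJ is conditional on $\gamma$ and contains an additional term proportional to the error in predicting $\gamma^\top W$. Ours averages over the mechanism and has no additional term. It does require upper bounds $a_t$ on the spectrum.

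## 6 Examples

We evaluate Theorem 4.1 for three kinds of mechanism, assuming $k\ge L$.

**Lipschitz networks:** Let $F(w)=f(\Gamma w)$, where $f$ is any 1-Lipschitz function with $f(0)=0$. The matrix $\Gamma$ may have any number of rows. Assume that its law is invariant under signed permutations of the columns, and that $\mathbb E\|\Gamma\|_F^2\le1$. Writing $w^{\oplus j}$ for $w$ with coordinate $j$ flipped,
$$\sum_tta_t=\tfrac14\sum_j\mathbb E\big(F(w)-F(w^{\oplus j})\big)^2\le1 .$$
The risk is thus at most $C(L/k+1/n)$ without knowledge of $f$. Linear mechanisms show that this rate is sharp.

**Threshold outcomes:** Let $F(w)=f(\gamma^\top w)$ with $\gamma$ uniform on a sphere and $f:\mathbb R\to[0,1]$ monotone. Every halfspace has noise sensitivity at most $C\sqrt\varepsilon$ (Peres, 2004), and $F$ is an average of halfspace indicators. The risk is therefore at most $C(\sqrt{L/k}+1/n)$. This is sharp for $f(z)=\mathbf 1\{z>0\}$, since then $\mathbb E(F(w)-F(w'))^2=\frac2\pi\arcsin\sqrt{h/q}$ at Hamming distance $h$.

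**Pure interactions:** If $F=\pm\chi_T$ with a random sign and a uniform set $T$ of size $t$, the minimax risk has order $\min\{1,tL/k\}+1/n$.

## 7 Conclusions and discussions

Random selection corrects confounding for generic mechanisms, whatever the number and dependence structure of the background variables. The remaining error is governed by the number of variables recorded *together* and by the noise sensitivity of the mechanism. Agreement between selections does not show that an association is causal, and additional datasets with other selections help only slowly.

All guarantees average over the mechanism and the selection, so they do not cover confounders that are systematically left unrecorded. The exact rate is proved for binary backgrounds. For nonlinear mechanisms on real-valued backgrounds we prove only uniform consistency. The exact exponent of $\mu$ in Theorem 4.3(b) remains open.

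## Appendix A. Sequential balancing

Fix $x$, write $\bar p=\bar p^x$, and let $\bar\nu$ be the signed measure with mass $\bar p_i-1/\ell$ at $w_i$. Define
$$\xi_i=\frac{\mathbf 1\{x_i=x\}}{P(X=x\mid W=w_i)},\qquad \bar\xi=\frac1\ell\sum_i\xi_i,\qquad \mathcal E=\{\bar\xi\ge1/2\}.$$
Given the $w_i$, the variables $\xi_i-1$ are independent and centered. Their second moments are at most $\eta^{-1}$ and their fourth moments at most $\eta^{-3}$. In particular, $\mathbb P(\mathcal E^c)\le4/n$.

For a list $J$ of $t_u$ fresh uniform indices, put
$$B_u(p)=\mathbb E_J\Big\|\sum_i(p_i-\ell^{-1})\phi_u(w_i;J)\Big\|^2 .$$
This function is convex in $p$ and at most $4$ on $\mathcal P$.

**Proposition A.1.** *For every $q$, every dictionary and all numbers $\alpha_u\ge0$, with the convention $0/0=0$,*
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_u\alpha_uB_u(\bar p)\Big]\le C\sum_u\alpha_u\min\Big\{1,\frac{t_uL}k\Big\}+\frac Cn\Big(\sum_{u:\,t_uL\le k}\frac{\alpha_u^2}{\pi_u}\Big)^{1/2}.$$

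*Proof.* We work on $\mathcal E$, and all expectations include the factor $\mathbf 1_{\mathcal E}$. For the analysis, draw further indices $j_{k+1},\dots,j_{2k}$. Define $\Psi_v$ and $p^{(v)}$ by the same formula for all $0\le v\le2k$. Put $\lambda=Ln^2/k$ and $\psi_v=\min_{\mathcal P}\Psi_v$. The entropy term lies in $[0,L]$ on $\mathcal P$, and $0\le\psi_0\le\dots\le\psi_{2k}$.

*Step 1: the total budget.* The vector $p_i^*=\xi_i/(\ell\bar\xi)$ belongs to $\mathcal P$. For feature values $\phi_i$ with sample mean $\bar\phi$,
$$\sum_i(p_i^*-\ell^{-1})\phi_i=\frac1{\ell\bar\xi}\sum_i(\xi_i-1)(\phi_i-\bar\phi).$$
Independent centered vectors satisfy $\mathbb E\|\sum_iU_i\|^4\le3(\sum_i\mathbb E\|U_i\|^2)^2+\sum_i\mathbb E\|U_i\|^4$. Use $\bar\xi\ge1/2$ and apply this inequality given the $w_i$ and the indices. We obtain
$$\mathbb E\delta_{s,u}(p^*)^4\le C(n^{-2}+n^{-3})\le Cn^{-2}.$$
Each $u$ has at most $2k$ windows, so
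$$\mathbb E\psi_{2k}\le\mathbb E\Psi_{2k}(p^*)\le L+2k\lambda Cn^{-2}\le CL. \tag{4}$$

*Step 2: movement of the weights.* Negative entropy is 1-strongly convex in $\ell_1$ on the simplex, and the penalties are convex. Hence $\Psi_v(p)\ge\psi_v+\frac12\|p-p^{(v)}\|_1^2$ on $\mathcal P$. Evaluating this at $p^{(v')}$ for $v'>v$ gives
$$\psi_{v'}-\psi_v\ge\tfrac12\|p^{(v')}-p^{(v)}\|_1^2+\lambda\sum_{v<s+t_u\le v'}\pi_u\,\delta_{s,u}(p^{(v')})^4. \tag{5}$$
Put $z_{s,u}=\delta_{s,u}(p^{(s+t_u)})$. Sum (5) over $v$ with $v'=v+1$, and use (4):
$$\frac1k\,\mathbb E\sum_{s+t_u\le2k}\pi_uz_{s,u}^4\le\frac{CL}{k\lambda}=\frac C{n^2}. \tag{6}$$

*Step 3: unseen variables.* Let $t_uL\le k$, so that $t_u\le k$. For $s\le k$, the triangle inequality and (5) give
$$\delta_{s,u}(p^{(s)})^2\le2\|p^{(s+t_u)}-p^{(s)}\|_1^2+2z_{s,u}^2\le4(\psi_{s+t_u}-\psi_s)+2z_{s,u}^2 .$$
The indices $j_{s+1},\dots,j_{s+t_u}$ are independent of the sample and of $j_1,\dots,j_s$, which together determine $p^{(s)}$ and $\mathcal E$. The left side therefore has expectation $\mathbb EB_u(p^{(s)})$. Also, $\sum_{s=1}^k(\psi_{s+t_u}-\psi_s)\le t_u\psi_{2k}$. By convexity and (4),
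$$\mathbb EB_u(\bar p)\le\frac{Ct_uL}k+\frac2k\,\mathbb E\sum_{s=1}^kz_{s,u}^2 .$$
Multiply by $\alpha_u$, sum over these $u$, and apply Cauchy–Schwarz with (6) to the last term. For $t_uL>k$, use $B_u\le4$. ∎

**Lemma A.2.** *If $\mathbb EF_x(w)^2\le2$ for all $w$, then*
$$\mathbb E\Big(\sum_i\bar p_iy_i-\int F_x\,dP_W\Big)^2\le3\,\mathbb E\Big[\mathbf 1_{\mathcal E}\Big(\int F_x\,d\bar\nu\Big)^2\Big]+\frac Cn .$$

*Proof.* The error is the sum of three terms: $\int F_x\,d\bar\nu$, the weighted noise, and the error of the sample mean of $F_x(w_i)$. The second has mean square at most $\mathbb E\|\bar p\|^2\le2/n$. The third has mean square at most $2/\ell$. Given the $(x_i,w_i)$ and the indices, the first has mean square at most $8$. Thus $\mathcal E^c$ contributes at most $32/n$ to it. ∎

## Appendix B. Proof of Theorem 4.1

### B.1 Proof of (a)

Let $t\le q/2$. As long as fewer than $t$ distinct indices have appeared, each draw is new with probability at least $1/2$. So $2t$ draws contain $t$ distinct indices with probability at least $1/2$. On that event, the first $t$ distinct indices form a uniform set. Hence
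$$\mathbb E_{|T|=t}\Big(\int\chi_T\,d\bar\nu\Big)^2\le2B_t(\bar p).$$
For $t>q/2\ge k$, the left side is at most $4=4\min\{1,tL/k\}$. Proposition A.1 gives
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_ta_t\,\mathbb E_{|T|=t}\Big(\int\chi_T\,d\bar\nu\Big)^2\Big]\le C\mathcal N(L/k)+\frac{CA}n,\qquad A^2=\sum_{2tL\le k}\frac{a_t^2}{\pi_t}. \tag{7}$$

If $\pi_t=a_t$, then $A\le1$. If $\pi_t=1/(2t^2)$, then
$$A\le\sqrt2\sum_{2tL\le k}ta_t\le\sqrt2\,\frac kL\,\mathcal N(L/k).$$
In each case listed in (a), the right side of (7) is therefore at most $CR$. The measure $\bar\nu$ is independent of $F_x$ and has mass zero on $\mathcal E$. Apply (2) and Lemma A.2 to both values of $x$. ∎

### B.2 Proof of (c)

Fix the recorded set $S$, with $|S|\le k$, and write $F=F_1$. Put $h=\min\{k,\lfloor\log_2(1/\eta)\rfloor\}$, so that $h\ge\min\{k,L/2\}$.

We place a prior on $P$. Give each coordinate $j$ an independent label $c_j$, which takes each of the values $1,\dots,h$ with probability $1/(2k)$ and is $0$ otherwise. For $z\in\{\pm1\}^h$, define $w(z)_j=z_{c_j}$, with $z_0=1$. Draw $z^*$ uniformly from $\{\pm1\}^h$.

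Let $X$ be a fair coin and $W=w(Z)$. Given $X=1$, the vector $Z$ is uniform. Given $X=0$, it equals $z^*$ with probability $1/2$ and is uniform otherwise. Then $P(X=1\mid Z)$ is $2/3$ or $2/(3+2^h)$, so overlap holds. Take $N_y=0$. The effect is
$$\tau=\tfrac34\,2^{-h}\sum_zF(w(z))+\tfrac14F(w(z^*)).$$

Reveal $F$, all labels, and the bits of $z^*$ whose labels occur in $S$. This determines the law of $(Y,X,W_S)$, because $Y=0$ when $X=0$. The other bits of $z^*$ remain uniform. Let $z'$ be obtained by resampling them. The Bayes risk is at least
$$\tfrac1{32}\,\mathbb E\big(F(w(z^*))-F(w(z'))\big)^2 .$$

Let $H$ be the number of bits in which $z^*$ and $z'$ differ. Each label is absent from $S$ with probability at least $1/2$, so $\mathbb EH\ge h/4$. Condition on $z^*$, $z'$ and the labels in $S$. The vectors $w(z^*)$ and $w(z')$ agree on $S$, and differ at each other coordinate independently with probability $H/(2k)$. By (2), the last display equals
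$$\tfrac1{16}\sum_ta_t\,\mathbb E\,\mathbb E_{|T|=t}\big[1-(1-H/k)^{|T\setminus S|}\big].$$
For integers $0\le r\le t$ and $0\le H\le h$, concavity in each variable gives
$$1-(1-H/k)^r\ge\frac Hh\cdot\frac rt\,\big(1-(1-h/k)^t\big).$$
Since $\mathbb E|T\setminus S|\ge t/2$, the Bayes risk is at least
$$\tfrac1{128}\sum_ta_t\big(1-(1-h/k)^t\big)\ge c\,\mathcal N(L/k).\qquad∎$$

### B.3 Proof of (b)

A symmetric law with spectrum $a$ exists, for example one with independent centered Gaussian Fourier coefficients. So (c) gives the first term.

For the second term, let $W$ be constant, $P(X=1)=\eta$, $F_0=0$ and $N_y\sim N(0,1)$. The two models $F_1\equiv\pm1/(2\sqrt n)$ have effects $1/\sqrt n$ apart. Their samples have Kullback–Leibler divergence $1/2$. Le Cam's two-point bound gives risk at least $c/n$. ∎

## Appendix C. Proof of Theorem 4.2

**Sufficiency.** For each integer $g\ge1$, fix a measurable rounding map from $\Omega$ to a finite subset $\Omega_g\subset\Omega$ that moves points by at most $1/g$. The feature $(g,r)$ has length $r$ and weight $2^{-g-r}$. Its value is the basis vector of $\mathbb R^{\Omega_g^r}$ indexed by the rounded values of $w_{i_1},\dots,w_{i_r}$. Proposition A.1 gives, for fixed $g$ and $r$,
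$$\mathbb E[\mathbf 1_{\mathcal E}B_{g,r}(\bar p)]\le C\big(rL/k+2^{(g+r)/2}/n\big)\longrightarrow0. \tag{8}$$

Let $K(w,w')=\mathbb EF(w)F(w')$ for $w,w'\in\Omega_g^q$. By exchangeability, $K$ depends only on the empirical distribution of the pairs $(w_j,w_j')$. Suppose two such distributions have total variation distance $\delta$. After a permutation, the corresponding pairs of vectors agree outside $\delta q$ positions. By Cauchy–Schwarz, the two values of $K$ differ by at most $2\omega(2\delta)$.

Let $J$ be a list of $r$ uniform indices, of which $N$ are distinct. Define $w^J\in\Omega_g^q$ by repeating cyclically the entries of $w$ at these $N$ indices. Given $N$, the empirical distribution of $(w^J,w'^J)$ is a weighted sample without replacement from that of $(w,w')$, with weights at most $2/N$. Each cell frequency is thus unbiased and has variance at most $2/N$. It is exact if $N=q$.

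For any integer $h$, as long as fewer than $\min\{q,h\}$ indices have appeared, each draw is new with probability at least $1/h$. Markov's inequality gives $\mathbb P(N<\min\{q,h\})\le h^2/r$. Since $\omega\le2$ and $\omega(0+)=0$, it follows that
$$\varepsilon_{g,r}:=\sup\big|K(w,w')-\mathbb E_JK(w^J,w'^J)\big|\longrightarrow0\qquad(r\to\infty),$$
where the supremum runs over $\mathfrak F$, $q$, $w$ and $w'$.

Let $\nu'$ be the image of $\bar\nu$ under rounding. Replacing $\bar\nu$ by $\nu'$ changes the integral of $F$ by at most $2\omega(1/g)$ in $L^2$. For fixed $J$, the function $w\mapsto F(w^J)$ is constant on each of the $|\Omega_g|^r$ cells of the feature. Cauchy–Schwarz over these cells gives
$$\mathbb E_F\Big(\int F\,d\nu'\Big)^2\le\mathbb E_J\mathbb E_F\Big(\int F(w^J)\,d\nu'(w)\Big)^2+4\varepsilon_{g,r}\le|\Omega_g|^rB_{g,r}(\bar p)+4\varepsilon_{g,r}.$$
By (8) and Lemma A.2, the limit superior of the worst-case risk is at most $C(\omega(1/g)^2+\varepsilon_{g,r})$. Let $r\to\infty$ and then $g\to\infty$.

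**Necessity.** Suppose $\Omega$ is finite and $\omega(0+)>\omega_0>0$. For each $k$, there are a law in $\mathfrak F$ and points $w,w'$ that differ in at most $q/(2k)$ coordinates and satisfy $\mathbb E(F(w)-F(w'))^2\ge\omega_0^2$.

Take $F_1=F$, $F_0=0$, $N_y=0$ and a fair coin $X$. Among the treated, let $W$ be uniform on $\{w,w'\}$. Among the untreated, let $W\in\{w,w'\}$ equal $w$ with probability $1/4$ in one model and $3/4$ in another. Both models satisfy overlap, and their effects differ by $(F(w)-F(w'))/4$.

With probability at least $1/2$, no recorded coordinate separates $w$ from $w'$. On that event the data have the same law in both models, given $F$. One of the two risks is therefore at least $\omega_0^2/128$, for every $k$ and $\ell$. ∎

## Appendix D. Proof of Theorem 4.3

### D.1 Proof of (a)

Let $V_s\succeq V$ be the covariance of the residual of $X$ after projection on $W_{j_1},\dots,W_{j_s}$. Let $c_j$ be the covariance of this residual with $W_j$. The bias at stage $s$ is $V_s^{-1}\sum_j\gamma_jc_j$. Its mean square over $\gamma$ is at most $q^{-1}\sum_j\|V_s^{-1}c_j\|^2$.

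Suppose $j_{s+1}=j$, and let $\sigma_j^2\le1$ be the residual variance of $W_j$. If $\sigma_j=0$, then $c_j=0$ and $V_{s+1}=V_s$. Otherwise $V_{s+1}=V_s-c_jc_j^\top/\sigma_j^2$, and the Sherman–Morrison formula gives
$$\operatorname{tr}V_{s+1}^{-1}-\operatorname{tr}V_s^{-1}=\frac{\|V_s^{-1}c_j\|^2}{\sigma_j^2-c_j^\top V_s^{-1}c_j}\ge\|V_s^{-1}c_j\|^2 .$$
Average over $j$, take expectations and sum over $s$. The claim about the average coefficient follows by convexity. ∎

### D.2 Upper bound in (b)

If $k=1$ or $m\le162$, part (a) suffices. Otherwise put
$$h=\min\{\lfloor k/2\rfloor,\lfloor\log_{162}(m-1)\rfloor\}\asymp\mu,\qquad b=\lfloor k/h\rfloor\ge2 .$$
We work in the span of the centered variables $X,W_1,\dots,W_q$, with covariance as the inner product. Define $Q_jz=\langle z,W_j\rangle W_j$, $\Sigma=q^{-1}\sum_jQ_j$ and $\|z\|_\Sigma^2=\langle z,\Sigma z\rangle$. Note that $0\preceq\Sigma\preceq I$.

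For a block of $b$ random indices, let
$$T=\frac1b\sum_{s=0}^{b-1}(I-Q_{j_s})\cdots(I-Q_{j_1}).$$
We have $\|(I-Q_j)z\|^2\le\|z\|^2-\langle z,W_j\rangle^2$. Telescoping and convexity give
$$\|T\|\le1,\qquad\mathbb E\|Tz\|_\Sigma^2\le\|z\|^2/b. \tag{9}$$
Moreover, $\mathbb ET=g(\Sigma)$ with $g(\lambda)=b^{-1}\sum_{s<b}(1-\lambda)^s$. For $\lambda\in[0,1]$,
$$1-g(\lambda)=\frac\lambda b\sum_{s<b}\sum_{i<s}(1-\lambda)^i\ge\frac\lambda b\sum_{s<b}s\,g(\lambda)\ge\frac b4\,\lambda g(\lambda). \tag{10}$$

Let $U_{h-1}$ be the Chebyshev polynomial of the second kind, and set $\varphi(x)=U_{h-1}(\sqrt x)^2/h^2$. Then
$$\varphi(\cos^2\theta)=\frac{\sin^2h\theta}{h^2\sin^2\theta}.$$
So $\varphi(1)=1$, and on $[0,1]$ we have $0\le\varphi\le1$ and $(1-x)\varphi(x)\le h^{-2}$. Write $f(x)=x\varphi(x)=\sum_{t=1}^hc_tx^t$. The Chebyshev recurrence gives $\sum_t|c_t|\le9^h$. By (10),
$$\lambda f(g(\lambda))^2\le\lambda g(\lambda)\varphi(g(\lambda))\le\frac4{bh^2}. \tag{11}$$

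In each of the datasets $2,\dots,m$, use $h$ disjoint blocks to form $\sum_tc_tT_t\cdots T_1X$. Let $r$ be the average of these $m-1$ independent elements. Both $\operatorname{Cov}(r,X)$ and $\operatorname{Cov}(r,Y)$ can be computed dataset by dataset. The mean of $r$ over the indices is $\mathbb Er=f(g(\Sigma))X$. By (9) and (11),
$$\mathbb E\|r\|_\Sigma^2\le\frac8{bh^2}+\frac{2\cdot81^h}{b(m-1)}\le\frac C{kh}.$$

The projection of $X$ on $\ker\Sigma$ has variance $V\ge1$. Since $f\ge0$ on $[0,1]$ and $f(g(0))=1$, we get $\langle\mathbb Er,X\rangle\ge1$. Chebyshev's inequality yields
$$\mathbb P\big(\langle r,X\rangle<\tfrac12\big)\le\frac{16\cdot81^h}{m-1}\le16\cdot2^{-h}.$$

If $\langle r,X\rangle\ge1/2$, output $\operatorname{Cov}(r,Y)/\langle r,X\rangle$. Its error is $\sum_j\gamma_j\langle r,W_j\rangle/\langle r,X\rangle$, whose mean square over $\gamma$ is at most $4\|r\|_\Sigma^2$. Otherwise, output the estimator of part (a) from dataset 1, whose error is independent of this event. The total risk is at most $C/(kh)+16\cdot2^{-h}/k\le C/(k\mu)$. ∎

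### D.3 Lower bound in (b)

We arrange the background variables in a chain of types. Part of the bias will be visible only in a dataset that contains every type. Put
$$M=\min\{k+1,\lceil\log_24m\rceil\},\qquad D=6M,\qquad\lambda=\frac1{2k}.$$
Then $2\le M\le C\mu$ and $M\lambda\le1$.

*Step 1: the prior.* Let $Z_1,\dots,Z_M$ be independent $N(0,I_D)$ vectors, let $Z_0=0$, and let $e$ be the first basis vector of $\mathbb R^D$. Each $j\in[q]$ independently receives each type $i\in[M]$ with probability $\lambda$, and no type otherwise. It also receives an independent uniform unit vector $u_j\in\mathbb R^D$. Set
$$W_j=\frac{u_j^\top(Z_i-Z_{i-1})}{\sqrt2}\quad\text{for type }i,\qquad X=\frac{e^\top(Z_1+\dots+Z_M)}{\sqrt M}+N_x,$$
with independent $N_x\sim N(0,1)$. Variables without a type are zero. Then $\operatorname{Var}X=2$, $V\ge1$, and $X$ is correlated only with variables of type 1.

Take $\gamma\sim N(0,I_q/q)$ and independent $N_y\sim N(0,\sigma^2)$. Each dataset is Gaussian, so it amounts to its covariance matrix. Define
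$$g_i=\sum_{j\text{ of type }i}\gamma_ju_j,\qquad\beta_0=\tfrac12\operatorname{Cov}(X,Y)=\beta+\frac{e^\top g_1}{2\sqrt{2M}}.$$

Given all types and directions, the $g_i$ are independent centered Gaussian vectors whose covariances converge to $(\lambda/D)I_D$ as $q\to\infty$. Give $\beta$ a uniform prior on a long interval, and $\sigma^2$ a uniform prior on a much longer one. Up to arbitrarily small total variation error, the following then hold:

- The $mk$ selected indices are distinct.
- The $g_i$ are i.i.d. $N(0,(\lambda/D)I_D)$ and independent of the selected types and directions.
- The pair $(\beta_0,\operatorname{Var}Y)$ is independent of all of these.

It suffices to bound the Bayes risk for $\beta-\beta_0$ in this limiting experiment. Indeed, total variation controls the risk under a truncated squared loss, and the truncation can then be removed.

*Step 2: what the datasets reveal.* Define $h_{M+1}=0$ and
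$$h_i=\sqrt{D/\lambda}\,\Big(g_i-\frac{M-i+1}{2M}\,ee^\top g_1\Big).$$
The coefficient of $Z_i$ in $Y'=Y-\beta_0X$ is $y_i=\sqrt{\lambda/(2D)}\,(h_i-h_{i+1})$, and
$$\beta-\beta_0=-\sqrt{\frac{\lambda}{2DM}}\;e^\top h_1. \tag{12}$$
For type $i$, we have $\operatorname{Cov}(W_j,Y')=u_j^\top(y_i-y_{i-1})/\sqrt2$, where $y_0=0$.

A given dataset contains all $M$ types with probability at most $(k\lambda)^M=2^{-M}$, and with probability zero if $M>k$. So with probability at least $3/4$, every dataset misses a type. Condition on selected types for which this holds.

Consider a dataset that misses type $i$. Its variables of type below $i$ are uncorrelated with those of type above $i$. The covariances of the lower group are determined by inner products among its directions and $e,y_1,\dots,y_{i-1}$. Those of the upper group are determined by inner products among its directions and $y_i,\dots,y_M$, and do not involve $e$.

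The directions are independent and rotation invariant. Consequently, the law of the data depends on the $g_i$ only through the Gram matrix of $y_1,\dots,y_M$ and the numbers $e^\top y_1,\dots,e^\top y_{M-1}$. Let $H$ be the $D\times M$ matrix with columns $h_i$, and let $\zeta\in\mathbb R^M$ be its first row. The information just listed is equivalent to $H^\top H$ together with the projection of $\zeta$ orthogonal to $\mathbf 1=(1,\dots,1)$. We reveal both.

Put $z=\mathbf 1^\top\zeta/\sqrt M$. By (12),
$$\beta-\beta_0=-\sqrt{\frac{\lambda}{2D}}\;\frac zM+\text{a revealed quantity}. \tag{13}$$

*Step 3: $z$ remains uncertain.* With $v=(M,M-1,\dots,1)$ and $G\sim N(0,I_M)$, we can write $\zeta=G-G_1v/(2M)$, or equivalently $G=\zeta+\zeta_1v/M$. Hence $\mathbb E\|\zeta\|^2\le5M/2$. Given the projection of $\zeta$, the variable $z$ is Gaussian with precision $\|\mathbf 1+v/M\|^2/M\le4$.

The other rows of $H$ are independent standard normal vectors. In an orthonormal basis of $\mathbb R^M$ whose last vector is $\mathbf 1/\sqrt M$,
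$$H=\begin{pmatrix}s^\top&z\\A&\xi\end{pmatrix},$$
where $A$ and $\xi$ have i.i.d. standard normal entries, independent of $(s,z)$. Reveal $A$ as well, and put $b=(A^\top A)^{-1/2}s$. The rest of $H^\top H$ is equivalent to
$$O_1=zb+\xi',\qquad O_2=z^2+\|O_1-zb\|^2+\chi^2_{D-M},$$
where $\xi'\sim N(0,I_{M-1})$ and the chi-square variable are independent of each other and of $(s,z,A)$.

The Fisher information for the location of a $\chi^2_N$ variable is $1/(2(N-4))$. The information about $z$ in $(O_1,O_2)$ is therefore
$$\mathcal I=\|b\|^2+\frac{2(z^2+\|b\|^2)}{D-M-4}.$$
The inverse Wishart mean gives $\mathbb E\|b\|^2=\mathbb E\|s\|^2/(D-M-1)\le1$. As $D-M-4\ge3M$, we get $\mathbb E\mathcal I\le3$.

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk below by the reciprocal of the prior information plus the expected Fisher information. Apply it given $(s,A)$, and then use Jensen's inequality. Every estimator of $z$ has mean squared error at least $1/7$. By (13),
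$$\mathcal R(m,k)\ge\frac34\cdot\frac{\lambda}{2DM^2}\cdot\frac17=\frac1{224\,kM^3}.\qquad∎$$

## Appendix E. Proof of Theorem 5.1

**Level.** Condition on all $(x_i,w_i)$ and on the first $k$ indices. We may assume that both feasible sets are nonempty, so $\sum_i\nu_i=0$ and $\|\nu\|_1=2$. Put
$$b_t=\mathbb E_{|T|=t}\Big(\sum_i\nu_i\chi_T(w_i)\Big)^2,\qquad v=\sum_ta_tb_t+\|\nu\|^2 .$$
Under $H_0$, identity (2) gives $\mathbb E\hat\tau^2\le v$. Also, $\hat\tau$ is conditionally independent of $\hat v$.

Given $m_t$, the kept blocks yield i.i.d. variables $D_1,\dots,D_{m_t}\in[0,4]$ with mean $b_t$. Let $D_0$ be one more independent copy. By exchangeability, with $0/0=0$,
$$\mathbb E\frac{b_t}{\hat b_t}=\mathbb E\frac{(m_t+1)D_0}{4+\sum_{i\ge1}D_i}\le\mathbb E\frac{(m_t+1)D_0}{\sum_{i\ge0}D_i}\le1 .$$
Convexity of $x\mapsto1/x$ gives
$$\frac v{\hat v}\le\sum_t\frac{a_tb_t}v\cdot\frac{b_t}{\hat b_t}+\frac{\|\nu\|^2}v .$$
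Hence $\mathbb E[\hat\tau^2/\hat v]\le1$, and Markov's inequality gives the level.

**Power.** The count $m_t$ stochastically dominates a $\mathrm{Bin}(\lfloor k/2t\rfloor,1/2)$ variable, so $\mathbb E(m_t+1)^{-1}\le\min\{1,4t/k\}$. Under the same conditioning,
$$\mathbb E\hat b_t\le b_t+16\min\{1,t/k\}.$$
Now remove the conditioning. Apply (7) to both values of $x$, and use $\mathbb P(\mathcal E^c)\le4/n$ and $\|\nu\|^2\le4/n$. This gives $\mathbb E\hat v\le CR$.

If $\hat p>\alpha$ and $|\tau|\ge\Delta$, then $|\hat\tau-\tau|\ge\Delta/2$, or $\hat v>\alpha\Delta^2/4$, or a feasible set is empty. By Theorem 4.1(a) and Markov's inequality, the first two events have probability at most $CR/(\alpha\Delta^2)$. The third has probability at most $8/n$ and is independent of $\tau$. Since $\mathbb E\tau^2\le8$, its intersection with $\{|\tau|\ge\Delta\}$ has probability at most $64/(n\Delta^2)$. ∎
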